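# A Short Finite-Time Analysis of Adaptive Temporal Difference Learning with Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning with a neural network is often run with adaptive stepsizes and momentum. Sun, Li and Wang gave a finite-time bound for this method with deep ReLU networks and Markovian samples. Its leading term decays as $K^{-(1-\alpha/2)}$ when the squared semi-gradients accumulate as $K^{\alpha}$. This paper gives a short proof of their theorem under the same hypotheses. A deterministic regret inequality disposes of the stepsize and the momentum before any expectation is taken. One Cauchy–Schwarz comparison of two scalar products then handles the Markov noise and the nonlinearity together. The only facts imported about the network are two standard estimates near its initialization.

## 1 Introduction

TD learning [17] estimates the value of a policy from one trajectory. For large state spaces the value is represented by a linear model or a neural network, whose parameter is moved along a stochastic semi-gradient $\mathbf g^k$ and projected onto a convex set $\mathbf V$:

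$$\theta^{k+1}=\mathrm{Proj}_{\mathbf V}(\theta^k-\eta\mathbf g^k).\tag{1}$$

Adaptive TD [16, 20] adds momentum and a stepsize in the style of AdaGrad [9]. The version studied here is

$$\begin{cases}\mathbf m^k=\beta\mathbf m^{k-1}+(1-\beta)\mathbf g^k,\\ v^k=v^{k-1}+\|\mathbf g^k\|^2,\\ \theta^{k+1}=\mathrm{Proj}_{\mathbf V}\big(\theta^k-\eta\mathbf m^k/\sqrt{v^k}\big).\end{cases}\tag{2}$$

The finite-time bound for (2) with a deep ReLU network is Theorem 1 of Sun, Li and Wang [15]. We prove it by a simpler route.

### 1.1 Related Works

**Analysis of TD.** The monotonicity of the mean TD direction goes back to Tsitsiklis and Van Roy [18]. Markov noise is treated by coupling in [5], and specifically by Berbee's coupling [4] in [14]. Recent analyses of linear TD with preset stepsizes include [12, 13]. Adaptive linear TD is studied in [16, 20], and with a multilevel gradient estimator in [8].

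**TD with deep learning.** Neural TD is analyzed by linearization in [6, 21, 11]. These works use neither adaptive stepsizes nor momentum. For (2) with a deep network, we know of no proof other than that of [15].

**Regret and dependent data.** The closest method to ours is that of Agarwal and Duchi [2], who turn the regret of a stable online algorithm into a risk bound for mixing data. A related reduction through delayed regret appears in [1]. We treat momentum with the identity of Alacaoglu, Malitsky, Mertikopoulos and Cevher [3, Lemma 1].

### 1.2 Difference from Existing Works, and Technical Challenges

The proof in [15] takes expectations of inner products divided by the random quantity $\sqrt{v^k}$. It must therefore shift denominators, split a weighted Markov bias into three parts, and carry the errors through a momentum recursion. We keep its idea of a fixed delay, but we sum the unweighted inner products along each path. None of those steps is then needed.

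Regret alone does not give the rate. The conversion in [2] pays for the total path length of the iterates. The available bound on that length has order $\sqrt K$, which would limit the rate to $K^{-1/2}$ for every $\alpha$. This point is also delicate in [15]: the drift term $\aleph_0(K-T)$ in its (26) is carried forward without the factor $K-T$.

We use instead that a TD inner product is a product of two scalars, a TD error and a prediction error. The drift of the first is multiplied by the second, which is the quantity being bounded. Hence only the *square* of the drift remains. A similar absorption is used for linear TD in [16], where it needs a lower bound on the feature covariance. We need no such bound.

### 1.3 Our Contributions

- We prove [15, Theorem 1] without quoting any of its lemmas. Our Lemma 3 and Appendix B replace its Lemmas 2 and 4–7 and its Appendix B.
- The argument gives a bound in terms of any upper bound on $v^K$. It does not use uniform bounds on the semi-gradients or on the network outputs along the trajectory.

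## 2 Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. Expectations $\mathbb E$ are conditional on the initial point, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on the constants $L,\gamma,\beta,\bar\kappa$ below, unless stated otherwise.

### 2.1 Markov Decision Process

Fix a finite Markov decision process with reward $r$, discount $0<\gamma<1$ and policy $\pi$. Along a trajectory of $\pi$, write $x_k=(s_k,a_k)$ for the state-action pairs and $z_k=(x_k,x_{k+1})$ for the transitions.

**Assumption 1** *We have $|r|\le1$. There are a distribution $\mu$ and constants $\bar\kappa>0$, $0\le\rho<1$ such that, for all $x$ and $t$,*

$$\sum_s|\mathbb P(s_t=s\mid x_0=x)-\mu(s)|\le\bar\kappa\rho^t.\tag{3}$$

Let $\nu$ be the law of a transition $z=(x,x')$ whose first state has law $\mu$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Since $\mu$ is stationary, $x$ and $x'$ have the same law under $\nu$.

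### 2.2 Neural Temporal Difference Learning

**Assumption 2** *Every feature vector $\phi(x)\in\mathbb R^d$ has norm one.*

The network has depth $L\ge2$ and width $m$:

$$f(\theta;x)=\sqrt m\,\mathbf W_L\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1\phi(x))\cdots),\qquad\theta=[\mathbf W_1,\dots,\mathbf W_L],$$

where $\sigma$ is the ReLU. The entries of $\theta^{\rm init}$ are independent $\mathcal N(0,1/m)$ variables, independent of the trajectory. The constraint set is

$$\mathbf V=\{\theta:\|\mathbf W_l-\mathbf W_l^{\rm init}\|\le\omega\text{ for all }l\},$$

and its diameter is $D=2\omega\sqrt L$. Define the linearized network and the TD error by

$$\begin{aligned}\hat f(\theta;x)&=f(\theta^{\rm init};x)+\langle\nabla f(\theta^{\rm init};x),\theta-\theta^{\rm init}\rangle,\\ \Delta(\theta;z)&=f(\theta;x)-r(x)-\gamma f(\theta;x').\end{aligned}$$

Define $\hat\Delta$ in the same way as $\Delta$, with $\hat f$ in place of $f$.

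**Definition 1 ([6])** *An approximate stationary point is a $\theta^*\in\mathbf V$ such that*

$$\mathbb E_\nu\big[\hat\Delta(\theta^*;z)\big(\hat f(\theta;x)-\hat f(\theta^*;x)\big)\big]\ge0\quad\text{for all }\theta\in\mathbf V.\tag{4}$$

Fix such a point. The prediction error and its mean square are

$$u(\theta;x)=\hat f(\theta;x)-\hat f(\theta^*;x),\qquad\mathcal E(\theta)=\mathbb E_\nu\,u(\theta;x)^2.$$

The quantity bounded in [15] is $\min_{1\le k\le K}\mathbb E\,\mathcal E(\theta^k)$.

### 2.3 Neural Adaptive Temporal Difference Learning

Let $\eta>0$ and $0\le\beta<1$. The algorithm starts from $\theta^1=\theta^{\rm init}$, $\mathbf m^0=0$ and $v^0\ge\varpi>0$, and runs (2) with

$$\mathbf g^k=\Delta(\theta^k;z_k)\nabla f(\theta^k;x_k).$$

### 2.4 Some Useful Properties

Fix $0<\delta<1$. We impose the conditions of [15, 21]:

$$m\ge C\max\Big\{dL^2\log\frac m\delta,\ \omega^{-4/3}L^{-8/3}\log\frac m{\omega\delta}\Big\},\qquad\frac{C_1d^{3/2}}{Lm^{3/4}}\le\omega\le\frac{C_2}{L^6(\log m)^3}.\tag{5}$$

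Here $C,C_1,C_2$, and $C_6$ below, are suitable universal constants. Put

$$\varepsilon=\omega^{4/3}\sqrt{m\log m},\qquad B=\sqrt{\log(2/\delta)}.$$

The first lemma adapts estimates of Cao and Gu [7] to this setting. It does not involve the algorithm.

**Lemma 1** *Under (5), with probability at least $1-\delta-2L^2\exp(-C_6m\omega^{2/3}L)$ over the initial point, we have $\|\Delta(\theta^{\rm init};\cdot)\|_\nu\lesssim B$ and, for all $x$ and all $\theta,\theta'\in\mathbf V$,*

$$\|\nabla f(\theta;x)\|\lesssim\sqrt m,\qquad|f(\theta';x)-f(\theta;x)-\langle\nabla f(\theta;x),\theta'-\theta\rangle|\lesssim\varepsilon.\tag{6}$$

*In particular, $|f-\hat f|\lesssim\varepsilon$ and $|u|\lesssim\omega\sqrt m$ on $\mathbf V$.*

The second lemma is the usual monotonicity of TD [18, 6], with two consequences.

**Lemma 2** *On the event of Lemma 1, every $\theta\in\mathbf V$ satisfies*

$$\mathbb E_\nu[\hat\Delta(\theta;z)u(\theta;x)]\ge(1-\gamma)\mathcal E(\theta).\tag{7}$$

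*Moreover,*

$$\mathcal E(\theta^{\rm init})\lesssim B^2,\qquad\|\hat\Delta(\theta;\cdot)\|_\nu\lesssim B+\sqrt{\mathcal E(\theta)}.\tag{8}$$

The rate is governed by the growth condition of [15]. Write $\ell=\log(K/\delta)$.

**Condition 1** *For constants $C_0>0$ and $0<\alpha\le1$, almost every trajectory satisfies $v^k\le C_0(m\ell k)^\alpha$ for $1\le k\le K$.*

## 3 Main Results

### 3.1 Roadmap

Let $\tau=2T$ be the delay.

- **Step 1.** For arbitrary vectors $\mathbf g^k$, iteration (2) keeps the delayed regret $\sum_k\langle\mathbf g^k,\theta^{k-\tau}-\theta^*\rangle$ of order $\sqrt{v^K}$, up to a logarithm. The sum of its squared steps is logarithmic. This is Lemma 3.
- **Step 2.** Each term of the regret is a product of two scalars. After we couple $z_k$ with a stationary transition, these scalars are close in $L^2$ to the two factors in (7). Cauchy–Schwarz then gives a quadratic inequality for the error.

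### 3.2 Finite-Time Analysis of Neural Adaptive TD

**Theorem 1** *Let Assumptions 1 and 2 and condition (5) hold, and let $T\in\mathbb Z^+$. With probability at least $1-2\delta-3L^2\exp(-C_6m\omega^{2/3}L)$ over the initial point, neural adaptive TD has the following properties.*

*(a) Suppose that $N=K-2T\ge1$ and that $v^K\le G^2$ almost surely. Put $\Lambda=1+\log(G^2/\varpi)$ and $\xi=\eta T\sqrt{m\Lambda/N}$. Then*

$$\min_{1\le k\le K}\mathbb E\,\mathcal E(\theta^k)\lesssim\frac GN\Big(\frac{\omega^2}\eta+\omega+\eta T\sqrt\Lambda\Big)+\xi\min\{\xi,B\}+\omega\Big(B\sqrt m+\frac G{\sqrt N}\Big)\rho^T+B\varepsilon.\tag{9}$$

*(b) Suppose that Condition 1 holds and $K\ge2^{2/(2-\alpha)}T$. Then*

$$\min_{1\le k\le K}\mathbb E\,\mathcal E(\theta^k)\lesssim\frac{c_1+c_2}{K^{1-\alpha/2}}+c_3\rho^T+c_4,\tag{10}$$

*where $\Lambda$ is computed from $G^2=C_0(m\ell K)^\alpha$ and*

$$\begin{aligned}c_1&=(m\ell)^{\alpha/2}\big(\eta T\sqrt\Lambda+\eta^2T^2\Lambda\big),&c_2&=(m\ell)^{\alpha/2}\big(\omega+\omega^2/\eta\big),\\ c_3&=\omega\sqrt{m\ell},&c_4&=\omega^{4/3}\sqrt{m\ell\log m}.\end{aligned}$$

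*The implied constant in (10) may also depend on the fixed constants $C_0,\alpha,\varpi,\delta$.*

Part (b) is [15, Theorem 1], without the factor $K^{\alpha/2}$ that multiplies $\rho^T$ there. That paper lists its coefficients twice, in detail in its (29) and in brief in its (18). The lists are not equivalent: the brief one omits $\omega^2/\eta$, and it has $\eta^2T^2$ where the detailed one has $\eta\sqrt mT^2$. Our $c_3$ and $c_4$ are within the orders of both lists. The other two coefficients compare as follows.

- If $\eta\le\sqrt m$, then $c_1\lesssim(m\ell)^{\alpha/2}\eta\sqrt mT^2\Lambda$. So $c_1$ and $c_2$ are within the orders of [15, (29)].
- If $\eta\ge1$, or if $\omega\gtrsim m^{-1/2}$ and $\eta\gtrsim\omega/\sqrt m$, then $c_1+c_2\lesssim(m\ell)^{\alpha/2}(\eta^2T^2\Lambda+\omega\sqrt m)$. This is within the order of [15, (18)].

Thus every stepsize is covered. Both lists hold for the choice $\omega=\Theta(m^{-1/2})$, $\eta=m^{-1/2}$ made in [15]. With that choice and $T=\lceil\ln(mK)/\ln(1/\rho)\rceil$, we recover its rate $\widetilde{\mathcal O}(T^2K^{-(1-\alpha/2)}+m^{-1/6})$.

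**Remark.** If $\alpha=1$ or $\eta\sqrt m\lesssim G$, the bound of [15] follows from (a) by substitution alone. In the latter case, which includes the choice above, $\xi^2\lesssim G\eta\sqrt mT^2\Lambda/N$ is within the first term of [15, (29)].

To cover all stepsizes when $\alpha<1$, we use Lemma 4. It is the only source of the dependence on $\delta$ and $\varpi$ in the constant of (10). It also shows that Condition 1 with $\alpha<1$ and fixed $C_0$ is restrictive: outside an event of probability $\delta$, it forces $m$ to be at most polylogarithmic in $K$. Part (a) has no such limitation, since $G$ is arbitrary.

## 4 Conclusions

The finite-time bound for neural adaptive TD follows from a pathwise regret inequality and one comparison in $L^2$. The comparison uses the update rule only through its delayed regret, its squared drift and the sum of its squared semi-gradients. It would be useful to know which decision processes make that sum grow sublinearly, and whether the projection can be removed as simply.

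# Supplementary Materials

## A Other Technical Lemmas

**Lemma 3** *Run (2) with arbitrary vectors $\mathbf g^1,\dots,\mathbf g^K$. Suppose that $v^K\le G^2$, and put $\Lambda=1+\log(G^2/\varpi)$. For $1\le\tau<K$,*

$$\sum_{k=\tau+1}^K\|\theta^k-\theta^{k-\tau}\|^2\le\tau^2\eta^2\Lambda,\tag{11}$$

$$\sum_{k=\tau+1}^K\langle\mathbf g^k,\theta^{k-\tau}-\theta^*\rangle\le G\Big(\frac{D^2}{2\eta}+\frac{2D+(\tau+1)\eta\sqrt\Lambda}{1-\beta}\Big).\tag{12}$$

The next lemma is used only to pass from (a) to (b) when $\alpha<1$.

**Lemma 4** *There is $c=c(L,\gamma,\varpi,\delta)>0$ such that, with probability at least $1-\delta$ over the initial point, $v^1\ge cm$ on a set of trajectories of positive probability.*

## B Proof of Theorem 1

Fix an initial point in the events of Lemmas 1 and 4. Their intersection has the stated probability.

**Part (a).** Let $\tau=2T$, and draw $k$ uniformly from $\{\tau+1,\dots,K\}$, independently of the trajectory. The iterate $\theta^{k-\tau}$ is a function of $\mathcal F=(k,x_0,\dots,x_{k-\tau})$.

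By (3), the law of $z_k$ given $\mathcal F$ is within $\bar\kappa\rho^{2T}$ of $\nu$ in total variation. Couple these two laws maximally for each value of $\mathcal F$. This gives a transition $z=(x,x')$ with law $\nu$, independent of $\mathcal F$, such that

$$\mathbb P(z\ne z_k)\le\bar\kappa\rho^{2T}.$$

We compare the products $XY$ and $X'Y'$, where

$$\begin{aligned}X&=\hat\Delta(\theta^{k-\tau};z),&Y&=u(\theta^{k-\tau};x),\\ X'&=\Delta(\theta^k;z),&Y'&=\langle\nabla f(\theta^k;x),\theta^{k-\tau}-\theta^*\rangle\mathbf 1_{\{z=z_k\}}.\end{aligned}$$

*The first product controls the error.* Put $y=\|Y\|_2$. Since $z$ is independent of $\mathcal F$, we have $y^2=\frac1N\sum_{j=1}^N\mathbb E\,\mathcal E(\theta^j)$, and Lemma 2 gives

$$(1-\gamma)y^2\le\mathbb E[XY],\qquad\|X\|_2\lesssim B+y.\tag{13}$$

*The second product is a regret.* By definition, $X'Y'=\langle\mathbf g^k,\theta^{k-\tau}-\theta^*\rangle\mathbf 1_{\{z=z_k\}}$. Since $\mathbb E\|\mathbf g^k\|^2\le G^2/N$, Cauchy–Schwarz shows that removing the indicator changes the expectation by at most $DG\sqrt{\bar\kappa/N}\,\rho^T$. Hence (12) gives

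$$\mathbb E[X'Y']\lesssim R:=\frac GN\Big(\frac{\omega^2}\eta+\omega+\eta T\sqrt\Lambda\Big)+\frac{\omega G\rho^T}{\sqrt N}.\tag{14}$$

*The factors are close.* Apply the Taylor estimate in (6) at $\theta^k$, once with $\theta'=\theta^{k-\tau}$ and once with $\theta'=\theta^*$. The inner product in $Y'$ therefore equals

$$f(\theta^{k-\tau};x)-f(\theta^*;x)+O(\varepsilon)=Y+O(\varepsilon).$$

Together with the other bounds of Lemma 1, this gives

$$|Y-Y'|\lesssim\varepsilon+\omega\sqrt m\,\mathbf 1_{\{z\ne z_k\}},\qquad|X-X'|\lesssim\varepsilon+\sqrt m\,\|\theta^k-\theta^{k-\tau}\|.$$

Put $b=\varepsilon+\omega\sqrt m\,\rho^T$. The coupling and (11) yield

$$\|Y-Y'\|_2\lesssim b,\qquad\|X-X'\|_2\lesssim b+\xi.\tag{15}$$

*Comparison.* Write $XY=X'Y'+(X-X')Y'+X(Y-Y')$. By Cauchy–Schwarz and (13)–(15),

$$y^2\lesssim R+(b+\xi)(y+b)+(B+y)b.$$

Young's inequality absorbs the terms linear in $y$, leaving

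$$y^2\lesssim R+Bb+b^2+\xi^2.$$

If $b\le B$ and $\xi\le B$, it follows that

$$\min_{1\le j\le K}\mathbb E\,\mathcal E(\theta^j)\lesssim R+Bb+\xi\min\{\xi,B\}.\tag{16}$$

Otherwise the right side of (16) is at least $B^2$, and (16) holds because $\mathcal E(\theta^1)\lesssim B^2$ by (8). Inequality (16) is (9).

**Part (b).** Take $G^2=C_0(m\ell K)^\alpha$. The hypothesis on $K$ gives $2T\le2^{-\alpha/2}K$, so $N\ge\alpha K/4$ and $K\ge3$. Thus $\ell\ge1$, $B\le\sqrt\ell$ and $G/\sqrt N\lesssim\sqrt{m\ell}$. Every term of (9) except $\xi\min\{\xi,B\}$ is now bounded as in (10).

If $\alpha=1$, the remaining term is at most

$$B\xi\lesssim\eta T\sqrt{m\ell\Lambda/K}\le c_1/\sqrt K.$$

If $\alpha<1$, Lemma 4 and Condition 1 at $k=1$ give $cm\le C_0(m\ell)^\alpha$. Hence $m\lesssim\ell^{\alpha/(1-\alpha)}\lesssim K^{\alpha/2}$, and the remaining term is at most

$$\xi^2\lesssim m\eta^2T^2\Lambda/K\lesssim c_1/K^{1-\alpha/2}.\qquad\blacksquare$$

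## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

Let $F(\theta;\mathbf q)$ be the network at input $\mathbf q$, so that $f(\theta;x)=F(\theta;\phi(x))$. We use the following published estimates.

> **[7, Lemmas 4.1 and B.3].** Let $\bar\theta$ have independent centered Gaussian entries, of variance $2/m$ in layers $l<L$ and $1/m$ in layer $L$. Fix $n$ unit inputs and a radius $\bar\omega\le\kappa L^{-6}(\log m)^{-3}$, where $\kappa$ is a universal constant. With probability at least $1-O(nL^2)\exp(-\Omega(m\bar\omega^{2/3}L))$, for each of these inputs $\mathbf q$, each $l$, and all $\theta,\theta'$ within Frobenius distance $\bar\omega$ of $\bar\theta$ in every layer,
> $$\|\nabla_{\mathbf W_l}F(\theta;\mathbf q)\|=O(\sqrt m),$$
> $$|F(\theta';\mathbf q)-F(\theta;\mathbf q)-\langle\nabla F(\theta;\mathbf q),\theta'-\theta\rangle|=O\big(\bar\omega^{4/3}L^3\sqrt{m\log m}\big).$$

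To make these uniform in $x$, we regard a change of input as a change of the first layer (compare [10]).

Apply the estimates with $\bar\omega=8\omega$ and $\bar\theta=[\sqrt2\mathbf W_1^{\rm init},\dots,\sqrt2\mathbf W_{L-1}^{\rm init},\mathbf W_L^{\rm init}]$, on an $\omega$-net of the unit sphere of size $n\le(3/\omega)^d$. Require also that $\|\mathbf W_1^{\rm init}\|_{\rm op}\le3$. Since $d\le m$, this requirement fails with probability at most $2e^{-m/2}$ [19, Corollary 5.35]. By (5),

$$\log n\le d\log(3Lm),\qquad C_1^{2/3}dL^{1/3}\sqrt m\le m\omega^{2/3}L\le m.$$

For $C_1$ large and $C_2,C_6$ small, the total failure probability is thus at most $2L^2\exp(-C_6m\omega^{2/3}L)$.

Given $x$, choose a net point $\mathbf q$ within $\omega$ of $\phi(x)$. Let $\mathbf Q$ be the planar rotation taking $\mathbf q$ to $\phi(x)$, or the identity if they agree. Then $\|\mathbf Q-\mathbf I\|\le\sqrt2\,\omega$. The linear map

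$$\Phi\theta=[\sqrt2\mathbf W_1\mathbf Q,\sqrt2\mathbf W_2,\dots,\sqrt2\mathbf W_{L-1},\mathbf W_L]$$

satisfies $f(\theta;x)=2^{-(L-1)/2}F(\Phi\theta;\mathbf q)$, with the same activation pattern on both sides. It sends $\mathbf V$ to points within $\sqrt2(\omega+3\sqrt2\,\omega)\le8\omega$ of $\bar\theta$ in every layer. The chain rule now gives (6).

It remains to bound the initial TD error. Let $\mathbf h(x)$ be the output of the last hidden layer at initialization. Since $\nabla_{\mathbf W_L}f(\theta^{\rm init};x)=\sqrt m\,\mathbf h(x)^\top$, the event above implies $\max_x\|\mathbf h(x)\|\le H$ for a universal constant $H$.

Condition on any hidden layers with this property. Then $f(\theta^{\rm init};x)\sim\mathcal N(0,\|\mathbf h(x)\|^2)$. By Jensen's inequality, $\exp(\|f(\theta^{\rm init};\cdot)\|_\nu^2/(4H^2))$ has mean at most $\sqrt2$ over the last layer. Markov's inequality gives $\|f(\theta^{\rm init};\cdot)\|_\nu\le2HB$ except with probability $\delta$. Hence $\|\Delta(\theta^{\rm init};\cdot)\|_\nu\le1+4HB\lesssim B$. ∎

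### C.2 Proof of Lemma 2

We have

$$\hat\Delta(\theta;z)=\hat\Delta(\theta^*;z)+u(\theta;x)-\gamma u(\theta;x').\tag{17}$$

Multiply by $u(\theta;x)$ and integrate against $\nu$. The first term is nonnegative by (4). Also $\mathbb E_\nu[u(\theta;x)u(\theta;x')]\le\mathcal E(\theta)$, because $x$ and $x'$ have the same law. This proves (7).

At $\theta^{\rm init}$ we have $\hat\Delta=\Delta$, so (7) and Cauchy–Schwarz give

$$(1-\gamma)\sqrt{\mathcal E(\theta^{\rm init})}\le\|\Delta(\theta^{\rm init};\cdot)\|_\nu\lesssim B.$$

Finally, subtracting (17) at $\theta^{\rm init}$ from (17) at $\theta$ gives

$$\|\hat\Delta(\theta;\cdot)\|_\nu\le\|\Delta(\theta^{\rm init};\cdot)\|_\nu+2\sqrt{\mathcal E(\theta^{\rm init})}+2\sqrt{\mathcal E(\theta)}.$$

This proves (8). ∎

### C.3 Proof of Lemma 3

By convexity, $\|\mathbf m^k\|^2\le\beta\|\mathbf m^{k-1}\|^2+(1-\beta)\|\mathbf g^k\|^2$. Multiply by nonincreasing positive weights $\lambda_k$ and sum. Since $\mathbf m^0=0$, we get $\sum_{k=1}^K\lambda_k\|\mathbf m^k\|^2\le\sum_{k=1}^K\lambda_k\|\mathbf g^k\|^2$. The weights $1$ and $1/v^k$ give

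$$\sum_{k=1}^K\|\mathbf m^k\|^2\le G^2,\qquad\sum_{k=1}^K\frac{\|\mathbf m^k\|^2}{v^k}\le\sum_{k=1}^K\Big(1-\frac{v^{k-1}}{v^k}\Big)\le\log\frac{v^K}{v^0}\le\Lambda.$$

Projection is nonexpansive, so $\sum_{k=1}^K\|\theta^{k+1}-\theta^k\|^2\le\eta^2\Lambda$. The triangle inequality then gives

$$\sum_{k=t+1}^{K+1}\|\theta^k-\theta^{k-t}\|^2\le t^2\eta^2\Lambda\qquad(1\le t\le K),\tag{18}$$

which contains (11).

In the rest of the proof, sums run over $\tau<k\le K$. Put $\mathbf w^k=\theta^k-\theta^*$ and $P_k=\langle\mathbf m^k,\mathbf w^{k+1}\rangle$, so that $|P_k|\le GD$. The optimality condition for the projection gives

$$P_k\le\frac{\sqrt{v^k}}\eta\langle\mathbf w^k-\mathbf w^{k+1},\mathbf w^{k+1}\rangle\le\frac{\sqrt{v^k}}{2\eta}\big(\|\mathbf w^k\|^2-\|\mathbf w^{k+1}\|^2\big).$$

Since $v^k$ is nondecreasing, summation by parts yields $\sum P_k\le GD^2/(2\eta)$. As in [3, Lemma 1], the momentum update can be written as

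$$\langle\mathbf g^k,\mathbf w^{k+1}\rangle=P_k+\frac\beta{1-\beta}\big(P_k-P_{k-1}-\langle\mathbf m^{k-1},\theta^{k+1}-\theta^k\rangle\big).$$

The differences $P_k-P_{k-1}$ telescope. Cauchy–Schwarz and (18) with $t=1$ therefore give

$$\sum\langle\mathbf g^k,\mathbf w^{k+1}\rangle\le\frac{GD^2}{2\eta}+\frac{\beta G}{1-\beta}\big(2D+\eta\sqrt\Lambda\big).$$

Likewise, (18) with $t=\tau+1$ gives

$$\sum\langle\mathbf g^k,\theta^{k-\tau}-\theta^{k+1}\rangle\le G(\tau+1)\eta\sqrt\Lambda.$$

Adding the last two inequalities proves (12). ∎

### C.4 Proof of Lemma 4

Fix a value $z=(x,x')$ that $z_1$ takes with positive probability, and let $\mathbf h$ be as in C.1. For any unit input, $\|\mathbf h\|^2$ is distributed as a product of $L-1$ independent copies of $\frac1m\sum_{i=1}^m\sigma(\zeta_i)^2$, where the $\zeta_i$ are independent standard Gaussians. Each copy tends to $1/2$ in probability.

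Hence, for $m\ge m_0(L,\gamma,\delta)$, with probability at least $1-\delta/2$,

$$\|\mathbf h(x)\|-\gamma\|\mathbf h(x')\|\ge a:=(1-\gamma)2^{-(L+1)/2}.$$

Given such hidden layers, $\Delta(\theta^{\rm init};z)$ is Gaussian with standard deviation $\|\mathbf h(x)-\gamma\mathbf h(x')\|\ge a$. Its absolute value is therefore at least $a\delta/2$, except with probability at most $\delta/2$. On trajectories with $z_1=z$ we then have

$$\sqrt{v^1}\ge\|\mathbf g^1\|\ge|\Delta(\theta^{\rm init};z)|\,\sqrt m\,\|\mathbf h(x)\|\ge\tfrac12a^2\delta\sqrt m.$$

For $m<m_0$, use $v^1\ge\varpi\ge\varpi m/m_0$. ∎
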